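# Matching Sparse Segments by Disjoint Intervals Below the Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeng, Cai and Li (2010) call a procedure consistent if, with high probability, it reports nothing under pure noise and closely matches every signal segment when signals are present. They give $\sqrt{2\log n}$ as the limiting signal strength. We show that this criterion, which does not charge for over-selection under the alternative, can be met far below that level by procedures that report disjoint intervals, and we determine how far. The noise is standard Gaussian, the segments have unknown lengths at most $L\to\infty$, and their gaps exceed $L$. If the number of segments is bounded and one of them is detectable, all can be matched if and only if their minimal strength exceeds $\sqrt{2\log\log L}$ by a diverging amount. We also find the threshold for a growing number of segments, and the minimax probability of matching one segment when only a given fraction of pure noise may be reported. For boxes in higher dimensions, disjointness is costly. With sides at most $L$ and strength $\sqrt{2r\log L}$, the minimax probability of matching one box converges, outside a countable set of $r$, to the reciprocal of a fractional chromatic number. For rectangles in the plane the limit is $1/\lceil 1/r\rceil$ whenever $1/r$ is not an integer.

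**Keywords:** Likelihood ratio selection; signal screening; minimax lower bound; iterated logarithm; fractional chromatic number

## 1 INTRODUCTION

In a search for copy number variants along a genome, the existence of some variant is seldom in doubt. In the data analyzed by Jeng, Cai and Li (2010), hereafter JCL, one segment has a standardized statistic above 100 in absolute value. The difficulty lies with the weak variants. If candidates will be validated later, it is useful to have a list of disjoint intervals in which every true variant appears with nearly correct endpoints, even when the list also has false entries. This paper asks how weak the variants can be.

We use the model of JCL with known unit variance,
$$X_i=\sum_{j=1}^q\mu_j1\{i\in I_j\}+Z_i,\qquad 1\le i\le n. \tag{1}$$
The $Z_i$ are independent $N(0,1)$, and the disjoint intervals $I_j$ and the means $\mu_j>0$ are unknown. The *strength* of $I_j$ is $\theta_j=\mu_j\sqrt{|I_j|}$. As in JCL, a known window size $L$ satisfies
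$$\max_j|I_j|\le L<\min_{j\ne j'}\operatorname{dist}(I_j,I_{j'}). \tag{2}$$

JCL showed that their likelihood ratio selection (LRS) is consistent for segments of strength slightly above $\sqrt{2\log n}$, provided $\log L$ and $\log q$ are $o(\log n)$. Their Theorem 2 also states that no procedure is consistent for segments of strength at most $\sqrt{2\log n}$, the detection boundary of Arias-Castro et al. (2005).

Later work refined this level while controlling false selections. Chan and Walther (2013), building on Dümbgen and Spokoiny (2001), obtained the detection boundary $\sqrt{2\log(n/|I|)}$, and Kou (2017) attained it for identification. Verzelen et al. (2023) localized strong change-points in the presence of undetectable ones. Davis and Walther (2026) localized $q$ change-points under false discovery rate control at strength slightly above $\sqrt{2\log(n/q)}+\sqrt{2\log q}$. In the regime of JCL, all these methods need strength of order $\sqrt{\log n}$. Retaining weaker signals at the price of false positives has been studied for individual variables (Fan and Lv 2008; Jeng, Zhang and Tzeng 2019). For segments there is a further obstacle, because candidates overlap and cannot all be kept.

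We determine the limits of the JCL criterion over all procedures with disjoint output, as $L\to\infty$. For one segment of strength $\theta$, if an expected fraction $\eta$ of a pure noise sequence may be reported, the minimax matching probability is
$$\Phi\Big(\theta-\sqrt{2\log(\eta^{-1}\log L)}\Big)+o(1).$$
For $q$ segments, one of them detectable, consistency requires $\theta^2/\log q\to\infty$. Subject to this, the threshold for the minimal strength $\theta$ is
$$\sqrt{2\log(q\log L)}+\sqrt{2\log q}.$$
Both bounds are attained by a simple modification of LRS. In contrast, LRS itself needs strength about $\sqrt{2\log L}$ or more, whatever threshold it uses. It follows that the impossibility statement in Theorem 2 of JCL does not hold under their definition of consistency.

On the line, disjointness has almost no cost. In higher dimensions boxes can cross, and we show that the minimax matching probability is governed by the fractional chromatic number of a graph on the set of shapes. In the plane it passes through the values $1,\frac12,\frac13,\dots$ as the signal weakens. To our knowledge these phase transitions are new.

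Section 2 introduces the procedure. Section 3 treats model (1), and Section 4 treats boxes. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 LENGTH PRIORITY SELECTION

For an interval $J$, put $X(J)=\sum_{i\in J}X_i/\sqrt{|J|}$, and define $Z(J)$ likewise. LRS keeps the intervals of length at most $L$ whose statistic exceeds a threshold. It repeatedly selects the one with the largest $X(J)$ and deletes all that meet it.

Lowering the threshold is not enough. A weak segment of length $L$ contains single observations of size about $\sqrt{2\log L}$, and they outrank it. We therefore give priority to longer intervals.

Let $K=\lfloor\log_2L\rfloor$, and call $k(J)=\lfloor\log_2|J|\rfloor$ the *scale* of $J$. Given thresholds $t_0,\dots,t_K\in[0,\infty]$, *length priority selection* (LPS) runs as follows.

**Step 1.** List as candidates all $J$ with $|J|\le L$ and $X(J)>t_{k(J)}$.

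**Step 2.** Select the listed candidate with the largest score $S(J)=X(J)+\log|J|$.

**Step 3.** Remove from the list every candidate that meets the selected one.

**Step 4.** Repeat Steps 2 and 3 until the list is empty, and report the selected intervals.

*Gated* LPS gives the same report if $\max_{|J|\le L}X(J)>\sqrt{2\log(nL)}$, which is the test of JCL, and otherwise reports nothing.

The greedy deletion is that of LRS. Length-dependent corrections and thresholds are familiar from multiscale testing (Dümbgen and Spokoiny 2001; Walther and Perry 2022). Baranowski et al. (2019) order significant intervals by length in the opposite direction. Thinning a random family of sets to a disjoint one is known in optimization as contention resolution (Chan and Har-Peled 2012; Chekuri et al. 2014).

## 3 ASYMPTOTIC OPTIMALITY OF LPS

A *procedure* is a possibly randomized rule that reports a family $\hat{\mathbb I}$ of pairwise disjoint intervals. Some such restriction is needed, since a list of all intervals would match everything. We use the dissimilarity of JCL,
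$$D(J,I)=1-\frac{|J\cap I|}{\sqrt{|J||I|}}.$$
An interval $J$ is a *$\delta$-match* of $I$ if $D(J,I)\le\delta$, and $I$ is *$\delta$-matched* if $\hat{\mathbb I}$ contains a $\delta$-match of it. We write $P_0$ for the law of pure noise. Limits are taken as $n\to\infty$, and parameters may depend on $n$ unless they are called fixed.

**Definition 1.** A procedure is *consistent* over a class $\mathcal F$ of signal configurations if, for some $\delta_n\to0$,
$$P_0(\hat{\mathbb I}\ne\emptyset)+\sup_{\mathcal F}P(\text{some }I_j\text{ is not }\delta_n\text{-matched})\to0.$$

This is Definition 1 of JCL, applied to all the segments and made uniform over a class.

### 3.1 Optimality of LPS when $q=1$

We first study matching alone, and replace the type I error requirement by a budget. A procedure has *budget* $\eta\in(0,1]$ if, under $P_0$, its intervals cover at most $\eta n$ points in expectation. The budget $\eta=1$ is no constraint. Let
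$$\pi_n(\theta)=\sup_{\hat{\mathbb I}}\ \inf\ P(I\text{ is }\delta\text{-matched}).$$
The supremum is over procedures with budget $\eta$. The infimum is over single segments $I$ of length at most $L$ and strength at least $\theta$.

**Theorem 1.** *Let $L\to\infty$, $n\ge2L$ and $\eta\in(0,1]$. Put $\tau=\sqrt{2\log(\eta^{-1}\log L)}$, and let $\tau^{-1/2}\le\delta\le1/8$. Then*
$$\sup_{\theta>0}\big|\pi_n(\theta)-\Phi(\theta-\tau)\big|\to0.$$
*The limit is attained by LPS with $t_k\equiv\tau+2\tau^{-1/2}$.*

The budget $\eta=1/n$ gives $\tau=\sqrt{2\log n}+o(1)$, the level in JCL. Every fixed budget, however small, gives $\tau=\sqrt{2\log\log L}+o(1)$, which does not involve $n$. As in the limit theorem of Darling and Erdős (1956), the iterated logarithm counts scales. The next result describes all the ways in which this cost can be shared among the scales.

**Definition 2.** A profile $\rho_0,\dots,\rho_K\ge0$ is *attainable* if the following holds for every $b_n\to\infty$. There are a procedure and $\delta_n\to0$ such that a single segment $I$ with $|I|\le L$ and strength at least $\rho_{k(I)}+b_n$ is $\delta_n$-matched with probability tending to one, uniformly over such segments.

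**Theorem 2.** *Let $L\to\infty$ and $n\ge L$. Write $\rho_{(1)}\le\dots\le\rho_{(K+1)}$ for the ordered profile. The profile is attainable if and only if*
$$\limsup_{n\to\infty}\ \max_{1\le m\le K+1}\big\{\sqrt{2\log m}-\rho_{(m)}\big\}<\infty.$$

For example, $\rho_k=\sqrt{2\log(k+1)}$ is attainable. A segment then needs strength only a little above $\sqrt{2\log\log|I|}$, whatever $L$ and $n$ may be.

### 3.2 Optimality of LPS when $q>1$

We return to Definition 1. Take any sequence $\Theta_n$ with $\Theta_n-\sqrt{2\log(nL)}\to\infty$. Let $\mathcal F(q,\theta)$ consist of the configurations of at most $q$ segments that satisfy (2), have all strengths at least $\theta$, and have at least one strength at least $\Theta_n$. The last requirement makes the global null hypothesis easy to reject.

**Theorem 3.** *Let $L\to\infty$, $q\ge2$ and $n\ge3qL$. Put $\tau_q=\sqrt{2\log(q\log L)}$, and consider the conditions*
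$$\theta^2/\log q\to\infty, \tag{3}$$
$$q\,\Phi(\tau_q+\gamma-\theta)\to0. \tag{4}$$

*(a) If (3) holds and (4) holds for some fixed $\gamma>0$, then gated LPS with $t_k\equiv\tau_q+2\tau_q^{-1/2}$ is consistent over $\mathcal F(q,\theta)$.*

*(b) If any procedure is consistent over $\mathcal F(q,\theta)$, then (3) holds and (4) holds for every fixed $\gamma<0$.*

Standard normal tail estimates give the following three regimes.

| Number of segments | Condition for consistency |
|---|---|
| $q$ bounded | if and only if $\theta-\sqrt{2\log\log L}\to\infty$ |
| $q\to\infty$ and $\log q=o(\log\log L)$ | threshold $\tau_q+\sqrt{2\log q}$, to within any fixed positive constant |
| $\log q\ge c\log\log L$ for a fixed $c>0$ | if and only if $\theta^2/\log q\to\infty$ |

When $\log q=o(\log n)$, as JCL assume, some strength $\theta=o(\sqrt{\log n})$ is therefore always enough. The factor $q$ inside $\tau_q$ is forced by disjointness. False long intervals must be rare enough that none of them swallows any of $q$ true short segments.

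### 3.3 Comparison with likelihood ratio selection

**Proposition 1.** *Fix $\epsilon\in(0,1)$ and let $L\to\infty$. Suppose there is a single segment, of length $L$ and strength at most $(1-\epsilon)\sqrt{2\log L}$. For any choice of threshold, the probability that LRS reports a $1/8$-match of it tends to zero.*

Two examples show that the impossibility statement in Theorem 2 of JCL fails under their definition. Take $L=\lceil\log^2n\rceil$.

First, let one segment have strength $2\sqrt{\log n}$ and another have strength $2\sqrt{\log\log\log n}$. By Theorem 3(a), gated LPS is consistent for both.

Second, let $q=\lceil\log n\rceil$ segments all have strength $\sqrt{2\log n}-1$, so that every one lies in the region that JCL declare unidentifiable. Each passes the gate independently with probability $\Phi(-1)+o(1)$, so the gate opens with probability tending to one. The proof of Theorem 3(a) uses $\Theta_n$ only to open the gate. Hence gated LPS is again consistent.

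The argument in JCL discards the stronger segments and then appeals to a lower bound for variable selection. That bound charges for false selections, whereas their definition does not. The examples do not affect their consistency results for LRS.

## 4 BOXES IN HIGHER DIMENSIONS

Fix $d\ge2$, and consider (1) on $\{1,\dots,n\}^d$ with a single axis-parallel box as the signal. A procedure now reports disjoint boxes, and we impose no constraint under $P_0$. The definitions of $X(J)$, $D$ and LPS carry over, with $|J|$ the number of points and $L$ a bound on each side. The scale $k(J)\in\{0,\dots,K\}^d$ lists the scales of the sides.

Fix a nonempty set of *shapes* $\mathcal A\subseteq[0,1]^d$. A box is *admissible* if its sides are at most $L$ and its scale is $\lfloor Ka\rfloor$, coordinatewise, for some $a\in\mathcal A$. Its sides are then of order $L^{a_1},\dots,L^{a_d}$. For $\mathcal A=[0,1]^d$, all boxes with sides at most $L$ are admissible. Let $\Pi_n(r)$ be the minimax probability of $\delta$-matching an admissible box of strength at least $\sqrt{2r\log L}$.

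Define
$$w(a,b)=\min\Big\{\sum_i(a_i-b_i)_+,\ \sum_i(b_i-a_i)_+\Big\}.$$
Roughly, a box of either shape can be crossed by at least $L^{w(a,b)}$ disjoint boxes of the other. Let $G_r$ be the graph on $\mathcal A$ in which $a$ and $b$ are adjacent when $w(a,b)>r$.

The fractional chromatic number of a finite graph $G$ is given by
$$\frac1{\chi_f(G)}=\max\ \min_v P(v\in T), \tag{5}$$
where the maximum is over the laws of random independent sets $T$ (Scheinerman and Ullman 1997). Let $\chi(r)$ be the supremum of $\chi_f$ over the finite induced subgraphs of $G_r$. It is finite for $r>0$, because $\mathcal A$ is a finite union of sets of $\ell_1$-diameter at most $r$. It is nonincreasing, so it has at most countably many discontinuities.

**Theorem 4.** *Fix $d\ge2$, $\mathcal A$ and $r>0$. Let $L\to\infty$, $n\ge L$ and $(\log L)^{-1/4}\le\delta\le1/8$. Then*
$$\frac1{\chi(r-)}\le\liminf\Pi_n(r)\le\limsup\Pi_n(r)\le\frac1{\chi(r)}.$$
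*In particular, $\Pi_n(r)\to1/\chi(r)$ at every continuity point of $\chi$.*

Thus one cannot asymptotically improve on choosing a compatible set of shapes at random, before seeing the data, and running LPS on those shapes.

**Corollary 4.1.** *Under the conditions of Theorem 4, let $\mathcal A=[0,1]^d$.*

*(a) If $r>\lfloor d/2\rfloor$, then $\Pi_n(r)\to1$. If $r<\lfloor d/2\rfloor$, then $\limsup\Pi_n(r)\le1/2$.*

*(b) If $d=2$ and $1/r$ is not an integer, then $\Pi_n(r)\to1/\lceil1/r\rceil$.*

The ordinary chromatic number would give the wrong answer in Theorem 4. Let $d=5$, let $\mathcal A$ consist of the binary vectors with exactly two ones, and let $1<r<2$. Then $G_r$ is the Petersen graph, with chromatic number $3$ and $\chi_f=5/2$. Hence $\Pi_n(r)\to2/5$.

These transitions are caused by disjointness. If overlaps were allowed, we could report every box with sides at most $L$ and $X(J)>\sqrt{2d\log\log L}+1$. By (10) below, this list covers a vanishing expected fraction of pure noise. It contains the true box with probability tending to one at a strength of order $\sqrt{\log\log L}$.

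## 5 DISCUSSION

Matching a segment is much easier than certifying it. Below the detection boundary, the output of LPS typically contains many false intervals, and it should be used for screening before validation. Theorem 1 gives the sharp trade-off between the amount of sequence to be validated and the strength of the segments retained.

Our results are asymptotic and assume Gaussian noise of known variance. We have not studied finite-sample performance. The thresholds in Theorem 3 use the upper bound $q$. We leave open the behavior of $\Pi_n$ at the jumps of $\chi$, and an explicit formula for $\chi$ on the full cube when $d\ge3$.

## References

Adler RJ, Taylor JE. Random Fields and Geometry. Springer; 2007.

Arias-Castro E, Donoho D, Huo X. Near-optimal detection of geometric objects by fast multiscale methods. IEEE Trans. Inform. Theory. 2005; 51:2402–2425.

Baranowski R, Chen Y, Fryzlewicz P. Narrowest-over-threshold detection of multiple change points and change-point-like features. J. Royal Stat. Soc. B. 2019; 81:649–672.

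Chan HP, Walther G. Detection with the scan and the average likelihood ratio. Statist. Sinica. 2013; 23:409–428.

Chan TM, Har-Peled S. Approximation algorithms for maximum independent set of pseudo-disks. Discrete Comput. Geom. 2012; 48:373–392.

Chekuri C, Vondrák J, Zenklusen R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. 2014; 43:1831–1879.

Darling DA, Erdős P. A limit theorem for the maximum of normalized sums of independent random variables. Duke Math. J. 1956; 23:143–155.

Davis L, Walther G. An optimal false discovery rate controlling procedure for changepoint detection. 2026. arXiv:2608.00219.

Dümbgen L, Spokoiny VG. Multiscale testing of qualitative hypotheses. Ann. Statist. 2001; 29:124–152.

Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space. J. Royal Stat. Soc. B. 2008; 70:849–911.

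Jeng XJ, Cai TT, Li H. Optimal sparse segment identification with application in copy number variation analysis. J. Am. Stat. Assoc. 2010; 105:1156–1166.

Jeng XJ, Zhang T, Tzeng JY. Efficient signal inclusion with genomic applications. J. Am. Stat. Assoc. 2019. arXiv:1805.10570.

Kou J. Identifying the support of rectangular signals in Gaussian noise. 2017. arXiv:1703.06226.

Scheinerman ER, Ullman DH. Fractional Graph Theory. Wiley; 1997.

Verzelen N, Fromont M, Lerasle M, Reynaud-Bouret P. Optimal change-point detection and localization. Ann. Statist. 2023. arXiv:2010.11470.

Walther G, Perry A. Calibrating the scan statistic: finite sample performance versus asymptotics. J. Royal Stat. Soc. B. 2022. arXiv:2008.06136.

## APPENDIX: PROOFS

The preliminary results hold for all $d\ge1$. Constants $C$ depend only on $d$ unless stated otherwise. Put $\bar\Phi=1-\Phi$ and $z_p=\bar\Phi^{-1}(p)$. Recall that $z_p=\sqrt{2\log(1/p)}+o(1)$ as $p\to0$, and that $e^{-(x+2)^2/2}\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. If $P$ is the law with one signal of strength $\theta$, the Neyman–Pearson lemma gives
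$$P_0(E)\le p\quad\Longrightarrow\quad P(E)\le\Phi(\theta-z_p). \tag{6}$$

### Geometry of matches

For intervals, $|J\cap I|\le\min(|I|,|J|)$ implies
$$(1-D(J,I))^2\le\frac{|J\cap I|}{\max(|I|,|J|)}\le\frac{\min(|I|,|J|)}{\max(|I|,|J|)}. \tag{7}$$
So a $1/8$-match of $I$ covers more than three quarters of $I$ and contains its middle half. Its length lies strictly between $\frac34|I|$ and $\frac43|I|$.

For boxes, $1-D$ is the product of the corresponding quantities for the sides. A $1/8$-match is therefore a $1/8$-match in each coordinate. By (7), boxes $J$ and $I$ of scales $k$ and $l$ satisfy
$$1-D(J,I)\le2^{(d-\|k-l\|_1)/2}. \tag{8}$$

For a point $x$ on the line, put $N_0=\{x\}$ and $N_k=\{x-2^{k-1}+1,\dots,x+2^{k-1}\}$ for $k\ge1$. Let $E_k$ be the event that $N_k$ is $1/8$-matched. Every match of $N_k$ contains $x$, and matches for different $k$ have different lengths. Since the output is disjoint, the events $E_k$ are mutually exclusive, and
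$$\sum_{k=0}^KP_0(E_k)\le P_0(x\text{ is covered by }\hat{\mathbb I}). \tag{9}$$

### An error bound for LPS

Let $g(x)=(1+x)^{8d}e^{-x^2/2}$, with $g(\infty)=0$. Note that $g(x+y)\le g(x)g(y)e^{-xy}$ for $x,y\ge0$. The first lemma is a standard chaining estimate.

**Lemma A.1.** *For a box $I$ of scale $l$, a scale $k$ and $x\ge0$,*
$$P\Big(\max_{k(J)=k,\ J\cap I\ne\emptyset}Z(J)\ge x\Big)\le C\,2^{\sum_i(l_i-k_i)_+}g(x).$$

*Proof.* Split the boxes into at most $C2^{\sum_i(l_i-k_i)_+}$ groups, in each of which the lower endpoint of side $i$ ranges over at most $2^{k_i}$ consecutive values. Consider one group.

If the endpoints of $J$ and $J'$ differ by at most $v2^{k_i}$ in each coordinate $i$, then $D(J,J')\le2dv$. Also $E(Z(J)-Z(J'))^2=2D(J,J')$. So for $0<u\le1$, the group splits into at most $Cu^{-4d}$ classes of $L^2$-diameter at most $u$.

Take $u=(1+x)^{-2}$. By Dudley's entropy bound (Adler and Taylor 2007, Theorem 1.3.3), the expected maximum $m$ over a class satisfies
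$$m\le C\int_0^u\sqrt{\log(C/s)}\,ds\le C\sqrt u=\frac C{1+x}.$$
By the Borell–TIS inequality (ibid., Theorem 2.1.1), this maximum reaches $x$ with probability at most $e^{-(x-m)_+^2/2}\le e^{xm-x^2/2}\le Ce^{-x^2/2}$. Summing over classes and groups proves the lemma. ∎

Taking $I$ to be a single point gives
$$P_0(\text{a given point lies in some candidate})\le C\sum_kg(t_k). \tag{10}$$

**Lemma A.2.** *Let $I$ be a signal box with sides at most $L$, scale $l$ and strength $\theta$, and let $t_l<\infty$. Suppose no box with sides at most $L$ meets both $I$ and another signal. Let $0<\delta\le1/8$ and*
$$2^{d/2}\theta e^{-\delta\theta/8}\le\epsilon\le\min_kt_k. \tag{11}$$
*Put $W=\max\{2^{w(k,l)}:t_k<\infty\}$, which equals $1$ if $d=1$. Then LPS fails to $\delta$-match $I$ with probability at most*
$$\Phi(t_l-\theta)+Ce^{-\delta^2\theta^2/32}+CW(K+1)^{d-1}\sum_kg(t_k-\epsilon). \tag{12}$$

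*Proof.* We work on the event that $X(I)>t_l$ and $Z(I)\ge-\delta\theta/4$. Its complement has probability at most $\Phi(t_l-\theta)+e^{-\delta^2\theta^2/32}$.

On this event $I$ is a candidate. It leaves the list when some $J$ that meets $I$ and has $S(J)\ge S(I)$ is selected. Failure therefore requires a *rival*, meaning a candidate $J$ that meets $I$ and has $S(J)\ge S(I)$ and $D(J,I)>\delta$. Such a box meets no other signal, so
$$X(J)=\theta(1-D(J,I))+Z(J).$$

*Near scales.* Suppose the scale $k$ of $J$ satisfies $\|k-l\|_1\log2\le\delta\theta/4$. Then $\log(|J|/|I|)\le\delta\theta/4+d$, so a rival has
$$Z(J)\ge\theta D(J,I)+Z(I)-\log(|J|/|I|)\ge\delta\theta/2-d.$$
If $\delta\theta\ge2d$, Lemma A.1 bounds the probability of a rival at any near scale by
$$C(1+\delta\theta)^de^{\delta\theta/4}g(\delta\theta/2-d)\le Ce^{-\delta^2\theta^2/32}.$$
If $\delta\theta<2d$, the last expression exceeds one for a suitable $C$.

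*Far scales.* At all other scales, (8) and (11) give $Z(J)\ge X(J)-\epsilon$. Only scales with $t_k<\infty$ have candidates. Put $m=\sum_i(l_i-k_i)$, so that $\sum_i(l_i-k_i)_+=w(k,l)+m_+$.

If $m\le d$, a candidate has $Z(J)\ge t_k-\epsilon$. By Lemma A.1, one exists at scale $k$ with probability at most $CWg(t_k-\epsilon)$.

If $m>d$, then $S(J)\ge S(I)$ forces $Z(J)\ge t_l-\epsilon+(m-d)\log2$. The probability of this at scale $k$ is at most
$$CW2^m\,g(t_l-\epsilon)\,g((m-d)\log2).$$
At most $(K+1)^{d-1}$ scales share a value of $m$, and $\sum_{m>d}2^mg((m-d)\log2)<\infty$. Summing over scales gives (12). ∎

### Proof of Theorem 1

For $j=1,2$, the definition of $\tau$ gives
$$(K+1)\,g(\tau+j\tau^{-1/2})\le C\eta\,\tau^8e^{-\sqrt\tau}=o(\eta). \tag{13}$$
By (10), LPS has budget $\eta$ for large $n$.

If $\theta<\tau/2$, then $\Phi(\theta-\tau)\to0$ uniformly and there is nothing to attain. Otherwise, consider a segment of strength $\theta'\ge\theta\ge\tau/2$. Since $\delta\theta'\ge\sqrt{\theta'/2}$, condition (11) holds with $\epsilon=\tau^{-1/2}$ for large $n$. By (12) and (13), the failure probability is at most $\Phi(\tau-\theta)+o(1)$, uniformly.

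Conversely, take any procedure with budget $\eta$. At least $n/2$ points $x$ satisfy $N_K\subseteq\{1,\dots,n\}$, so one of them is covered with $P_0$-probability at most $2\eta$. By (9), some $k$ has $P_0(E_k)\le p=2\eta/(K+1)$. Place a signal of strength $\theta$ on $N_k$. By (6), it is matched with probability at most $\Phi(\theta-z_p)$, and $z_p=\tau+o(1)$. ∎

### Proof of Theorem 2

Let $\Delta_n=\max_m\{\sqrt{2\log m}-\rho_{(m)}\}$.

Suppose $\Delta_n\le\Delta<\infty$, and put $b=b_n-\Delta$. Give the scale of rank $m$ the threshold $\sqrt{2\log m}+b/2$. A segment at that scale has strength $\theta\ge\sqrt{2\log m}+b$. With $\delta=b^{-1/2}$ we have $\delta\theta\ge\sqrt\theta\ge\sqrt b$, so (11) holds with $\epsilon=1$ for large $n$. The first two terms of (12) tend to zero. For $b\ge4$, the third is at most
$$C\,g(b/2-1)\sum_{m\ge1}\frac{(1+\sqrt{2\log m})^8e^{-\sqrt{2\log m}}}{m}.$$
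The series converges, so this term also tends to zero.

Conversely, suppose the profile is attainable, and take any $b_n\to\infty$. Choose $x$ with $N_K\subseteq\{1,\dots,n\}$. For large $n$, each $N_k$ is matched with probability at least $1/2$ when it carries strength $\rho_k+b_n$. By (6), $P_0(E_k)\ge\bar\Phi(\rho_k+b_n)$. Then (9) gives $m\bar\Phi(\rho_{(m)}+b_n)\le1$ for all $m$, and hence $\Delta_n\le b_n+2$. This holds eventually for every $b_n\to\infty$, so $\Delta_n$ is bounded above. ∎

### Proof of Theorem 3

*Part (a).* Under $P_0$, the gate opens with probability at most $nL\,\bar\Phi(\sqrt{2\log(nL)})\to0$. Over $\mathcal F(q,\theta)$, the strongest segment opens it with probability tending to one.

By (4), $\theta\ge\tau_q$ for large $n$. Put $\delta=(\log q/\theta^2)^{1/4}$, which tends to zero by (3). Every strength $\theta'\ge\theta$ has $\delta\theta'\ge(\log2)^{1/4}\sqrt{\theta'}$, so (11) holds with $\epsilon=\tau_q^{-1/2}$ for large $n$. Condition (2) supplies the separation needed in Lemma A.2. Summing (12) over the segments bounds the failure probability by
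$$q\Phi(\tau_q+2\tau_q^{-1/2}-\theta)+Cq\,e^{-\theta\sqrt{\log q}/32}+Cq(K+1)g(\tau_q+\tau_q^{-1/2}).$$
The three terms tend to zero by (4), by (3), and by (13) with $\eta=1/q$, respectively.

*Part (b).* Suppose a procedure is consistent with tolerance $\delta_n$. We may assume $\delta_n\le1/8$.

**Reduction to one block.** Choose $q$ blocks of length $L$ with gaps larger than $L$. Put a fixed segment of strength $\max(\theta,\Theta_n)$ in the first. In each other block, independently, draw a segment of strength $\theta$ from a prior $\nu$. Let $R$ be the Bayes probability of failing to $\delta_n$-match the segment in one block, minimized over rules that report disjoint intervals of integers.

Given the data and any external randomness, the output is fixed and the $q-1$ random segments are independent. The posterior of each depends only on its own block. The conditional probability of matching them all is therefore at most the product of the best posterior probabilities in the separate blocks. This product has expectation $(1-R)^{q-1}$. Consistency thus implies
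$$qR\to0\quad\text{for every sequence of priors }\nu. \tag{14}$$

**Proof of (3).** Fix $\beta\in(0,1/4)$. Let $\nu$ be uniform on $I=\{1,\dots,L\}$ and $I'=\{1,\dots,\lceil(1-\beta)^2L\rceil\}$. By (7), for large $n$, any $\delta_n$-matches of $I$ and $I'$ intersect and have different lengths. No output matches both, so a matching rule yields a test between the two.

The two mean vectors are at distance $\theta\sqrt{2D(I,I')}\le\theta\sqrt{2\beta}$. Hence $R\ge\bar\Phi(\theta\sqrt{\beta/2})$. By (14), $\theta\to\infty$ and, eventually, $\theta\sqrt{\beta/2}+2\ge\sqrt{2\log q}$. Since $\beta$ is arbitrary, (3) follows.

**Proof of (4).** Suppose that, for a fixed $\gamma<0$, the quantity in (4) is at least some $c\in(0,1)$ along a subsequence. On that subsequence, $\theta\le\tau_q+\sqrt{2\log(q/c)}$. Together with (3), this gives $\theta^2=O(\log\log L)$ and $\log q=o(\log\log L)$. So both $e^{\theta^2}$ and $q$ are $L^{o(1)}$.

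Place $N_K$ inside the block. Let $k_0=\lceil K/2\rceil$ and $M=K-k_0$. With probability $1/2$, let $\nu$ choose a uniform single point of $N_{k_0}$. With probability $1/2$, let it choose $N_k$ with $k$ uniform on $\{k_0+1,\dots,K\}$. Write $Q$ for the law of the data in the first case, and $P_k$ for the law with signal $N_k$.

For the Bayes rule, put $E=\bigcup_{k>k_0}E_k$. On $E$, a reported interval contains $N_{k_0}$. A single point can be matched only by itself, so on $E$ no point of $N_{k_0}$ is matched. It follows that
$$Q(E)\le2R,\qquad\sum_{k>k_0}P_k(E_k^c)\le2MR.$$
The likelihood ratio $dQ/dP_0$ has variance $(e^{\theta^2}-1)2^{-k_0}$ under $P_0$. Therefore
$$\sum_{k>k_0}P_0(E_k)=P_0(E)\le2R+(e^{\theta^2}2^{-k_0})^{1/2}\le\frac1q$$
for large $n$.

By Markov's inequality, some $k$ satisfies both $P_0(E_k)\le3/(qM)$ and $P_k(E_k^c)\le6R$. Since $z_{3/(qM)}=\tau_q+o(1)$, (6) gives
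$$6R\ge\Phi(z_{3/(qM)}-\theta)\ge\Phi(\tau_q+\gamma-\theta)\ge c/q.$$
This contradicts (14). ∎

### Proof of Proposition 1

The scale of any $1/8$-match $J$ of the segment $I$ is within one of the scale of $I$. By Lemma A.1, the maximum of $X(J)$ over all such matches is at most $\theta+O_P(1)$.

All the matches contain the same $L/2-O(1)$ central points of $I$. With probability tending to one, one of these points $i$ has $X_i>(1-\epsilon/2)\sqrt{2\log L}$, and $\{i\}$ outranks every match. If a match exceeds the threshold, then so does $\{i\}$. No match can be selected while $\{i\}$ is listed. The selection that removes $\{i\}$ contains $i$, so it removes every match as well. ∎

### Proof of Theorem 4

The converse rests on the following lemma. It says that a data-dependent set with few possible values cannot favor the location of a weak signal.

**Lemma A.3.** *Let $\mathcal P$ be a family of $M$ disjoint boxes, and let $P_B$ be the law with strength $\theta$ on $B$. Let $U\subseteq\mathcal P$ be a possibly randomized statistic with values in a fixed collection of at most $e^{hM}$ sets, where $h>0$. Put $V=e^{\theta^2/2+\theta^{3/2}}$. If $hV\le1$, then*
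$$\frac1M\sum_{B\in\mathcal P}P_B(B\in U)\le\frac{E_0|U|}M+\bar\Phi(\sqrt\theta)+2\sqrt{hV},$$
*where $E_0$ here denotes expectation under $P_0$.*

*Proof.* Define the truncated likelihood ratios
$$\Lambda_B=e^{\theta X(B)-\theta^2/2}\,1\{X(B)\le\theta+\sqrt\theta\}.$$
Under $P_0$ they are independent, lie in $[0,V]$, and have means at most one. Moreover,
$$P_B(B\in U)\le\bar\Phi(\sqrt\theta)+E_0[\Lambda_B1\{B\in U\}].$$
Put $\lambda=\sqrt{h/V}$, so that $\lambda V\le1$. From $e^y\le1+y+y^2$ on $[0,1]$, we get $E_0e^{\lambda(\Lambda_B-1)}\le e^{\lambda^2V}$. Jensen's inequality and a sum over the possible values of $U$ give
$$E_0\sum_{B\in U}(\Lambda_B-1)\le\frac1\lambda\log\big(e^{hM}e^{\lambda^2VM}\big)=2M\sqrt{hV}.$$
Combining the last two displays proves the lemma. ∎

*Upper bound on $\Pi_n(r)$.* Fix a finite set $F\subseteq\mathcal A$. Constants may now depend on $F$. We show that $\limsup\Pi_n(r)\le1/\chi_f(G_r[F])$, where $G_r[F]$ is the induced subgraph. We may assume that it has an edge. Let $r_1>r$ be the smallest value of $w$ on its edges.

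**Families of boxes.** In coordinate $i$, list the distinct values of $\lfloor Ka_i\rfloor$, $a\in F$, as $l_1>l_2>\cdots$. For large $L$, they differ by at least two. Build a tree of intervals whose root has length $2^{l_1}$. The children of an interval of length $2^{l_j}$ are the intervals of length $2^{l_{j+1}}$ that tile its middle half. There are $2^{l_j-l_{j+1}-1}$ of them.

Let $c$ be an element of $F$ or the coordinatewise maximum $a\vee b$ of two elements. Let $\mathcal P_c$ consist of all products of tree intervals with lengths $2^{\lfloor Kc_i\rfloor}$. These boxes are disjoint, and they are admissible when $c\in F$. Each box of $\mathcal P_a$ lies in exactly one box of $\mathcal P_{a\vee b}$. For an edge $\{a,b\}$, counting descendants gives
$$|\mathcal P_{a\vee b}|\le CL^{-\sum_i(b_i-a_i)_+}|\mathcal P_a|\le CL^{-r_1}|\mathcal P_a|. \tag{15}$$

For such an edge, suppose $B\in\mathcal P_a$ and $B'\in\mathcal P_b$ lie in the same box of $\mathcal P_{a\vee b}$. In each coordinate, their sides either coincide or one lies in the middle half of the other. Any matches of $B$ and $B'$ therefore intersect. The matches cannot be equal, because in some coordinate the sides of $B$ and $B'$ differ in length by a factor of at least four. So $B$ and $B'$ are never both matched.

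**Compressing the output.** Take any procedure, and let $p$ be its worst-case matching probability. For each edge $\{a,b\}$, label the boxes of $\mathcal P_{a\vee b}$ as follows. A box gets label $a$ if it contains a matched member of $\mathcal P_a$, and label $b$ if it contains a matched member of $\mathcal P_b$. Otherwise it gets either label, by a fixed convention. The preceding paragraph shows that the labels are well defined.

Let $U_a$ be the set of $B\in\mathcal P_a$ such that, for every edge $\{a,b\}$, the box of $\mathcal P_{a\vee b}$ containing $B$ has label $a$ for that edge. Every matched member of $\mathcal P_a$ lies in $U_a$. The set $U_a$ is determined by the labels for the edges at $a$. By (15), it takes at most $\exp(h|\mathcal P_a|)$ values, with $h=CL^{-r_1}$.

Apply Lemma A.3 with $\theta=\sqrt{2r\log L}$. Then $V=L^{r+o(1)}$ and $hV\to0$. Uniformly over procedures,
$$p\le\frac{E_0|U_a|}{|\mathcal P_a|}+o(1)\qquad\text{for all }a\in F. \tag{16}$$

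**A random independent set.** Run the procedure on pure noise. Independently, choose a uniform leaf in each of the $d$ trees. Let $B_a$ be the member of $\mathcal P_a$ that contains the product of these leaves. It is uniform on $\mathcal P_a$. Put
$$T=\{a\in F:B_a\in U_a\}.$$
For an edge $\{a,b\}$, the boxes $B_a$ and $B_b$ lie in the same box of $\mathcal P_{a\vee b}$, which has only one label for that edge. So $T$ is an independent set. By (16), $P(a\in T)\ge p-o(1)$ for every $a\in F$. Now (5) gives $p\le1/\chi_f(G_r[F])+o(1)$. Taking the supremum over procedures, then the limit, and then the infimum over $F$ proves the bound.

*Lower bound on $\Pi_n(r)$.* Fix $r'\in(0,r)$ and put $\beta=(r-r')/4$. Let $F\subseteq\mathcal A$ be a finite $\beta$-net of $\mathcal A$ in $\ell_1$. Independently of the data, draw an independent set $T$ of $G_{r'}[F]$ that contains each vertex with probability at least $1/\chi(r')$.

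Call a scale *active* if it equals $\lfloor Ka\rfloor$ for some $a\in\mathcal A$ within distance $\beta$ of $T$. The scale of any admissible box is active with probability at least $1/\chi(r')$. Run LPS with $t_k=\sqrt{2(r-\beta)\log L}$ at active scales and $t_k=\infty$ elsewhere.

The function $w$ is positively homogeneous, and it is 1-Lipschitz in $\ell_1$ in each argument. Any two active scales therefore satisfy $w(k,l)\le K(r-2\beta)+2d$. If the true scale is active, then $W\le4^dL^{r-2\beta}$ in Lemma A.2.

For every strength $\theta\ge\sqrt{2r\log L}$, we have $\delta\theta\ge(2r)^{1/4}\sqrt\theta$. So (11) holds with $\epsilon=1$ for large $L$, and the first two terms of (12) tend to zero uniformly. The third term is at most
$$C(K+1)^{2d-1}L^{r-2\beta}L^{-(r-\beta)+o(1)}=L^{-\beta+o(1)}.$$
Hence $\liminf\Pi_n(r)\ge1/\chi(r')$. Letting $r'\uparrow r$ completes the proof. ∎

### Proof of Corollary 4.1

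(a) Either the positive or the negative coordinates of $a-b$ number at most $\lfloor d/2\rfloor$. Hence $w\le\lfloor d/2\rfloor$ on the cube. Equality holds for a binary vector with $\lfloor d/2\rfloor$ ones and its complement. So $G_r$ has no edge for $r\ge\lfloor d/2\rfloor$, and it has an edge for every smaller $r$. The claims follow from Theorem 4.

(b) By (a), we may assume $r<1$. Let $m=\lceil1/r\rceil$. In the plane, $w(a,b)\le|a_1-b_1|$. Cutting the range of $a_1$ into $m$ equal parts therefore gives a proper coloring of $G_r$ with $m$ colors. The points
$$\Big(\frac j{m-1},\ 1-\frac j{m-1}\Big),\qquad j=0,\dots,m-1,$$
have pairwise $w\ge1/(m-1)>r$, so they form a clique. Thus $\chi(r)=\lceil1/r\rceil$, which is continuous wherever $1/r$ is not an integer. ∎
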